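# Pooling under Microstructure Noise: The Limit and Coverage of the DPM-MA(1) Estimator of Ex-post Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

The DPM-MA(1) estimator of Griffin, Liu & Maheu (2019) filters noisy returns with a moving average and pools the innovation variances with a Dirichlet process, so as to allow for heteroskedastic microstructure noise. This paper determines what it estimates. We assume a continuous price with exogenous volatility, and independent noise that is normal with random or time-varying variances in a compact range. The posterior is asymptotically normal at rate $n^{1/4}$, but its limit is a reweighted integral of the spot variance plus an end effect. When the opening price is free of noise, three conclusions follow. With constant volatility and a deterministic time-varying noise variance, ex-post variance is overstated by a factor equal to the standardized Fisher information of the pooled noise. With i.i.d. noise the estimator is consistent and has the same asymptotic variance as Gaussian quasi-maximum likelihood. Density intervals undercover unless the noise is i.i.d. normal and volatility is constant. Separately, under i.i.d. normal noise with variance of order $1/n$, any intraday variation in volatility causes a downward bias that does not vanish.

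Key words: Bernstein–von Mises theorem, Dirichlet process mixture, heteroskedastic noise, inconsistency, moving average

## 1 Introduction

Independent microstructure noise gives high-frequency returns the autocorrelation of a moving average of order one. Aït-Sahalia et al. (2005) and Hansen et al. (2008) used this fact to estimate ex-post variance. Xiu (2010) showed that the Gaussian quasi-maximum likelihood estimator (QMLE) remains consistent under stochastic volatility, and Da & Xiu (2021) extended it to dependent and heteroskedastic noise. These estimators fit one innovation variance to the whole day.

Griffin, Liu & Maheu (2019) let every innovation have its own variance and pool these variances with a Dirichlet process mixture (DPM). They prove consistency without noise and indicate that the argument extends to their moving average models. Their simulations use homoskedastic noise. What does the posterior converge to when the noise variance does change over the day?

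It does not in general converge to the ex-post variance. The DPM treats the innovation variances as exchangeable, so it learns one density for the whole day. The logarithm of that density is more sharply curved near zero than in the tails. Periods with little noise therefore count for more in the choice of the moving average coefficient, while all periods count equally in the sum of the innovation variances. The product of the two is biased. For example, let volatility be constant, and let the noise be normal with a standard deviation that triples for one tenth of the day. Apart from an end effect, the limit is then 43% too large.

We prove three results for a continuous price with exogenous volatility. The prior is that of Griffin et al. (2019), with its untruncated base measure and random concentration parameter.

1. Under independent noise with a normal scale mixture law that may change over the day, Theorem 1 gives the limit of the posterior in closed form and shows that the posterior is asymptotically normal.
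2. If also the opening price is free of noise, Theorem 2 gives the sampling distribution of the estimator. The posterior variance is too small in every case except i.i.d. normal noise with constant volatility.
3. Under i.i.d. normal noise of the same order as an efficient return, Theorem 3 shows that any variation in volatility makes the estimator too small in the limit.

We know of no earlier limit theory for this posterior. Wang et al. (2019) prove a Bernstein–von Mises theorem for a corrected parametric posterior with jumps, but under noise they take volatility to be constant and the noise to be i.i.d. normal. Chae et al. (2019) prove one for regression with i.i.d. symmetric errors and a DPM prior whose scales lie in a compact set. We use symmetry to separate the error density from the other parameters, as they and Bickel (1982) do. Here, however, the model is misspecified, the errors are not identically distributed and the moving average root tends to one. It is known in other settings that misspecification distorts posterior variances (Kleijn & van der Vaart 2012), that non-Gaussian quasi-likelihoods can be biased (Newey & Steigerwald 1997), and that heteroskedasticity can make Bayesian regression inconsistent (Grünwald & van Ommen 2017).

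Section 2 sets out the model and assumptions. Sections 3 and 4 treat the limit and the coverage, and Section 5 treats small noise. Section 6 concludes, and the proofs are in the Appendix.

## 2 Model and Data Generating Process

### 2.1 The DPM-MA(1) Model

We consider one day, $[0,1]$. The observed log-prices are $\tilde p_i=p(i/n)+\epsilon_i$, $i=0,\dots,n$, and the returns are $\tilde r_i=\tilde p_i-\tilde p_{i-1}$. The fitted model is

$$\tilde r_i=\mu+\theta\eta_{i-1}+\eta_i,\qquad \eta_i\sim N(0,\delta_i^2),\qquad \eta_0=0,\tag{1}$$

$$\delta_i^2\mid G\overset{iid}{\sim}G,\qquad G\mid\alpha\sim \mathrm{DP}(\alpha,\mathrm{IG}(v_0,s_0)).\tag{2}$$

Independently, $\alpha$ has a gamma prior, $\theta$ has a normal prior truncated to $(-1,1)$, and $\mu\sim N(0,\zeta^2/n)$. The pair $(v_0,s_0)$ may depend on the data, provided it lies in a fixed compact subset of $(2,\infty)\times(0,\infty)$ with probability tending to one. This allows calibration from sample moments.

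Write $\Pi$ for the prior and $\Pi_n$ for the posterior. Inference on ex-post variance uses

$$V=(1+\theta)^2\sum_{i=1}^n\delta_i^2 .$$

The estimator $\hat V$ is the posterior mean of $V$. With $\Phi$ the standard normal distribution function, the density interval of level $2\Phi(z)-1$ runs between the $\Phi(-z)$ and $\Phi(z)$ posterior quantiles of $V$.

### 2.2 Assumptions

**Assumption 1.** $dp(t)=\mu_0\,dt+\sigma(t)\,dW(t)$, where $\sigma$ is deterministic, càdlàg and bounded away from zero.

Volatility that is independent of $W$ is covered by conditioning on its path. Put $IV=\int_0^1\sigma^2dt$ and $IQ=\int_0^1\sigma^4dt$. We call a path constant if it is constant almost everywhere.

**Assumption 2.** The errors $\epsilon_1,\dots,\epsilon_n$ are independent of each other and of $p$. The error $\epsilon_i$ is centred normal with a variance drawn from $H_{i/n}$, and all $H_t$ are supported in $[a,b]\subset(0,\infty)$. The day splits into finitely many intervals of positive length, on each of which $t\mapsto H_t$ is Lipschitz in the 1-Wasserstein distance. The opening error $\epsilon_0$ is a fixed number.

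Point masses $H_t$ give a diurnal noise variance. A constant $H_t$ gives i.i.d. noise, possibly leptokurtic. An independent random $\epsilon_0$ is covered by conditioning.

### 2.3 The Pooled Noise Density

Let $\phi_v$ be the $N(0,v)$ density and $f_G=\int\phi_v\,dG(v)$. The noise density at time $t$ is $q_t=f_{H_t}$, with variance $\omega^2(t)$. Define

$$f=\int_0^1q_t\,dt,\qquad \psi=-f'/f,\qquad \bar\omega^2=\int_0^1\omega^2(t)\,dt,\qquad J(t)=\int\psi'q_t\,dx .$$

Then $I=\int_0^1J\,dt$ is the Fisher information of $f$. Since $\int x\psi f\,dx=1$, the standardized information $\kappa=\bar\omega^2I$ exceeds one unless $f$ is normal.

The ratio $\rho(x)=\psi(x)/x$ is the conditional mean of $1/v$ given $x$ in the mixture $f$. It lies in $[1/b,1/a]$ and is strictly decreasing in $|x|$ unless $f$ is normal. Integration by parts gives

$$\mathcal J(v):=\int\psi'\phi_v\,dx=\int x^2\rho(\sqrt v\,x)\,\phi_1(x)\,dx.\tag{3}$$

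So $\mathcal J$ is positive, and strictly decreasing unless $f$ is normal. Also $J(t)=\int\mathcal J\,dH_t$.

Finally, put

$$U_t(d)=\int\{\log f(x)-\log f(x+d)\}\,q_t(x)\,dx,\qquad Q(x)=4\int_0^1U_0(xy)\,\frac{dy}{y}.$$

Both are nonnegative, because $f$ and $q_t$ are symmetric and unimodal.

## 3 The Limit of the Posterior

Define

$$A=\int_0^1J\sigma^2dt+Q(\epsilon_0),\qquad B=\int_0^1J\omega^2dt,\qquad V_*=\bar\omega^2\frac AB,\qquad \Omega=\frac{8V_*^2}{\sqrt{AB}} .$$

**Theorem 1.** *Under Assumptions 1 and 2, $\hat V=V_*+o_P(n^{-1/4+c})$ for every $c>0$, and*

$$\sup_x\Big|\Pi_n\big(n^{1/4}(V-\hat V)\le x\big)-\Phi\big(x/\sqrt\Omega\big)\Big|\overset{p}{\to}0 .$$

The formula has a simple reading. Put $\lambda=1+\theta$. The residual $\eta_i$ is the noise $\epsilon_i$ plus the error made in tracking $p$ by an exponentially weighted average. That error has variance close to $\{\sigma^2/(n\lambda)+\lambda\omega^2\}/2$, and the likelihood penalizes it with the weight $J(t)$. Hence $n\lambda^2$ settles at the weighted signal-to-noise ratio $A/B$. It is then multiplied by the unweighted average $\bar\omega^2$.

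The term $Q(\epsilon_0)$ comes from setting $\eta_0=0$. For i.i.d. normal noise it gives $V_*=IV+\epsilon_0^2$. End effects of this kind are familiar for other estimators (Barndorff-Nielsen et al. 2008, Akahori et al. 2024) and are usually small. We set $\epsilon_0=0$ to isolate the effect of pooling.

**Corollary 1.** *Under Assumptions 1 and 2, let $\epsilon_0=0$ and let $H_t$ be the point mass at $\omega^2(t)$, with $\omega$ not constant. Then*

$$V_*=\bar\omega^2\int_0^1\mathcal J(\omega^2(t))\,\sigma^2(t)\,dt .$$

*(i) If $\sigma^2(t)=c_0+c_1\omega^2(t)$, then $V_*-IV=(\kappa-1)c_0$, where $\kappa>1$. In particular, constant volatility gives $V_*=\kappa\,IV$.*

*(ii) Over paths with two regimes, $V_*/IV$ can be arbitrarily large and arbitrarily close to zero.*

Griffin et al. (2019, Section 8.2) justify the factor $(1+\theta)^2$ by matching the variance and first autocovariance of each return to those of (1). With one $\theta$ for the day and a slowly varying $\omega$, those equations force $\sigma^2$ to be essentially proportional to $\omega^2$. This is the case $c_0=0$, where the bias does vanish.

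The example in the Introduction has $f=0.9\phi_1+0.1\phi_9$ up to scale. Numerical integration gives $I\approx0.796$ and $\kappa\approx1.43$.

## 4 Coverage of Density Intervals

Let $s^2(t)=\sigma^2(t)B/A$ and $\chi_t(x)=\psi(x)-J(t)x/2$, and define

$$R=\frac1{8B}\int_0^1\Big[4(s^2+\omega^2)\int\chi_t^2q_t\,dx+J^2s^2(5s^2+\omega^2)\Big]dt.\tag{4}$$

**Theorem 2.** *Under Assumptions 1 and 2 with $\epsilon_0=0$,*

$$n^{1/4}(\hat V-V_*)\overset{d}{\to}N(0,R\,\Omega).$$

*Moreover $R\ge1$, with equality if and only if the noise is i.i.d. normal and $\sigma$ is constant.*

Thus the posterior understates the uncertainty even about its own limit.

**Corollary 2.** *Under the conditions of Theorem 2, the probability that the density interval of level $2\Phi(z)-1$ contains $IV$ tends to $0$ if $V_*\ne IV$, and to $2\Phi(z/\sqrt R)-1$ if $V_*=IV$. If the noise is i.i.d. with variance $\omega^2$, then $V_*=IV$ and*

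$$R\,\Omega=5\omega\frac{IQ}{IV^{1/2}}+3\omega\,IV^{3/2},\qquad \Omega=\frac{8\omega\,IV^{3/2}}{\kappa},\qquad R=\frac\kappa8\Big(3+5\frac{IQ}{IV^2}\Big).\tag{5}$$

The first expression in (5) is the asymptotic variance of the Gaussian QMLE (Xiu 2010), and it does not involve $\kappa$. Learning the shape of i.i.d. noise therefore divides the posterior variance by $\kappa$ while leaving the accuracy of $\hat V$ unchanged. Valid intervals in this case need their width multiplied by $\sqrt R$, which requires the quarticity.

Table 1 evaluates (5). The ratios 1.7 and 2.6 correspond to the typical and the most variable days discussed by Clinet & Potiron (2018).

Table 1: Limiting Coverage of 0.95 Density Intervals (i.i.d. Noise, $\epsilon_0=0$)

| Noise density | $IQ/IV^2=1$ | $IQ/IV^2=1.7$ | $IQ/IV^2=2.6$ |
|---|---|---|---|
| Normal | 95% | 90% | 83% |
| $0.9\phi_1+0.1\phi_9$ | 90% | 83% | 75% |

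## 5 Small Microstructure Noise

At moderate sampling frequencies the noise is comparable in size to an efficient return, and $\theta$ is not close to $-1$. We describe this case by letting the noise variance be of order $1/n$. Homoskedastic noise is then no longer enough for consistency.

**Theorem 3.** *Suppose that Assumption 1 holds with $\sigma$ not constant. Let $\epsilon_0,\dots,\epsilon_n$ be i.i.d. $N(0,\omega^2/n)$ and independent of $p$, with $\omega>0$. Let the condition of Section 2.1 on $(v_0,s_0)$ hold instead for $(v_0,ns_0)$. Then there is a $c>0$ such that*

$$P(\hat V\le IV-c)\to1\qquad\text{and}\qquad \Pi_n(V>IV-c)\overset{p}{\to}0 .$$

Here the posterior selects the filter whose pooled residuals have the least entropy. That criterion gives extra weight to calm periods, which lowers the estimated signal-to-noise ratio.

The simulations of Griffin et al. (2019) show a similar pattern. Under their two-factor volatility design, the coverage of the DPM-MA(1) interval falls from 89.74% at five minutes to 82.24% at ten seconds (their Table 6). It stays near 95% under the other three designs. The two-factor design is also the only one with negative biases in their Table 8. The comparison is qualitative, since that design has leverage and Table 8 uses dependent noise.

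## 6 Conclusion

Exchangeable pooling of innovation variances changes the target of a moving average estimator. Under our assumptions, the DPM-MA(1) posterior converges to a reweighted integral of the spot variance. With the end effect removed, its intervals have the nominal coverage only if the noise is i.i.d. normal and volatility is constant, which is the case in which one common variance would suffice. The results are asymptotic. They do not cover jumps, leverage, dependent noise or moving averages of higher order.

## References

- Aït-Sahalia, Y., Mykland, P. A. & Zhang, L. (2005), 'How often to sample a continuous-time process in the presence of market microstructure noise', *Review of Financial Studies* **18**(2), 351–416.
- Akahori, J., Namba, R. & Watanabe, A. (2024), 'Volatility estimation from a view point of entropy', arXiv:2410.15307.
- Barndorff-Nielsen, O. E., Hansen, P. R., Lunde, A. & Shephard, N. (2008), 'Designing realized kernels to measure the ex post variation of equity prices in the presence of noise', *Econometrica* **76**(6), 1481–1536.
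- Bickel, P. J. (1982), 'On adaptive estimation', *Annals of Statistics* **10**(3), 647–671.
- Chae, M., Kim, Y. & Kleijn, B. (2019), 'The semi-parametric Bernstein–von Mises theorem for regression models with symmetric errors', *Statistica Sinica* **29**; arXiv:1607.04367.
- Clinet, S. & Potiron, Y. (2018), 'Efficient asymptotic variance reduction when estimating volatility in high frequency data', *Journal of Econometrics* **206**(1), 103–142.
- Da, R. & Xiu, D. (2021), 'When moving-average models meet high-frequency data: Uniform inference on volatility', *Econometrica* **89**(6), 2787–2825.
- Freedman, D. A. (1975), 'On tail probabilities for martingales', *Annals of Probability* **3**(1), 100–118.
- Ghosal, S. & van der Vaart, A. W. (2001), 'Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities', *Annals of Statistics* **29**(5), 1233–1263.
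- Griffin, J., Liu, J. & Maheu, J. M. (2019), 'Bayesian nonparametric estimation of ex-post variance', draft of September 2019.
- Grünwald, P. & van Ommen, T. (2017), 'Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it', *Bayesian Analysis* **12**(4), 1069–1103.
- Hall, P. & Heyde, C. C. (1980), *Martingale Limit Theory and Its Application*, Academic Press.
- Hansen, P., Large, J. & Lunde, A. (2008), 'Moving average-based estimators of integrated variance', *Econometric Reviews* **27**(1-3), 79–111.
- Kleijn, B. J. K. & van der Vaart, A. W. (2012), 'The Bernstein–von Mises theorem under misspecification', *Electronic Journal of Statistics* **6**, 354–381.
- Newey, W. K. & Steigerwald, D. G. (1997), 'Asymptotic bias for quasi-maximum-likelihood estimators in conditional heteroskedasticity models', *Econometrica* **65**(3), 587–599.
- Rudelson, M. & Vershynin, R. (2013), 'Hanson–Wright inequality and sub-Gaussian concentration', *Electronic Communications in Probability* **18**(82), 1–9.
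- van der Vaart, A. W. & Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, Springer.
- Wang, Q., Figueroa-López, J. E. & Kuffner, T. (2019), 'Bayesian inference on volatility in the presence of infinite jump activity and microstructure noise', arXiv:1909.04853.
- Xiu, D. (2010), 'Quasi-maximum likelihood estimation of volatility with high frequency data', *Journal of Econometrics* **159**, 235–250.

## 7 Appendix

### 7.1 Notation and Standard Inequalities

The letters $C$ and $c$ denote positive constants, and $n$ is large. An event is *overwhelming* if it fails with probability $O(n^{-k})$ for every $k$. A bound that is overwhelming at each parameter value is overwhelming on any grid of polynomial size. It extends off the grid for quantities with polynomial Lipschitz constants, and we use this without comment.

We use four standard results.

- For martingale differences and $k\ge2$, $\|\sum Y_i\|_k\le C_k(\sum\|Y_i\|_k^2)^{1/2}$ (Burkholder; see Hall & Heyde 1980).
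- If $z$ has independent centred coordinates with bounded sub-Gaussian norms, then $P(|z'Mz-Ez'Mz|>x\|M\|_F)\le2e^{-cx}$ for $x\ge1$ (Hanson–Wright; see Rudelson & Vershynin 2013).
- For a martingale with increments bounded by $y$ and for $x\ge1$, the probability that it exceeds $2xy$ while its predictable variation is at most $y^2$ is at most $e^{-x}$ (Freedman 1975).
- Functions on an interval of length $T\ge1$ whose derivatives of orders $0,\dots,k$ are bounded by $y$ have a uniform $\delta$-net of log-cardinality at most $C_kT(y/\delta)^{1/k}$ (van der Vaart & Wellner 1996, Theorem 2.7.1).

Write $\lambda=1+\theta$, $\nu=\mu-\mu_0/n$, $\tau=1/v$ and $x_i=\int_{(i-1)/n}^{i/n}\sigma\,dW$. Given $(\theta,\mu)$, the data determine the residuals, and the likelihood is $\prod_if_G(\eta_i)$. Its integral against the prior is denoted by $\mathcal Z$. From (1),

$$\eta_i=\epsilon_i+D_i,\qquad D_i=(1-\lambda)D_{i-1}+x_i-\nu-\lambda\epsilon_{i-1},\qquad D_0=-\epsilon_0 .$$

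Let $E_{i-1}$ condition on the path of $p$ and on $\epsilon_0,\dots,\epsilon_{i-1}$. Then $D_i$ is predictable. For $i>k$,

$$D_i-(1-\lambda)^kD_{i-k}=Y_i-\bar\nu,\tag{6}$$

where $Y_i=\sum_{l=0}^{k-1}(1-\lambda)^l(x_{i-l}-\lambda\epsilon_{i-l-1})$ and $\bar\nu=\nu\sum_{l=0}^{k-1}(1-\lambda)^l$.

### 7.2 Bounds for the Prior

Fix $\gamma>0$ smaller than every admissible $s_0$. For $L\ge1$ let $\mathcal G(L)=\{G:\int e^{\gamma\tau}dG\le e^L\}$. Splitting the integral at $\tau=2L/\gamma$ shows that $\int\tau^kdG\le C_kL^k$ on $\mathcal G(L)$. Put

$$\mathcal L(\theta,\mu)=\sup_{G\in\mathcal G(n^2)}\prod_{i=1}^n\{f_G(\eta_i)+n^{-5}\}.$$

Let $K$ be the number of clusters. The following bounds hold for given data and uniformly in $(v_0,s_0)$, so data-dependent hyperparameters cause no difficulty. Part (b) uses the moment matching device of Ghosal & van der Vaart (2001).

**Lemma 1.**

*(a) $\Pi(G\notin\mathcal G(L))\le Ce^{-L}$. The set where $G\notin\mathcal G(n^2)$ or $|\mu|>n$ contributes at most $e^{-cn^2}$ to $\mathcal Z$, even after weighting by $1+\mu^4$.*

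*(b) Uniformly over $H$ supported in a fixed compact subset of $(0,\infty)$, the prior probability that $f_G\ge(1-1/n)f_H$ on $[-\log n,\log n]$ is at least $e^{-C\log^4n}$.*

*(c) For $N\ge\log^3n$, the set $\{G\in\mathcal G(n^2),K>2N\}$ contributes at most $Ce^{-cN/\log n}\mathcal L(\theta,\mu)$ to the integrated likelihood at $(\theta,\mu)$.*

*(d) Given $(\theta,\mu)$ and the partition, the posterior second moment of $\sum\delta_i^2-\sum\eta_i^2$ is at most $CT^2(K^2+n)$, where $T=1+\max\eta_i^2$.*

*Proof.* (a) The first claim is Markov's inequality. The likelihood is at most $(\int\tau\,dG)^{n/2}$, whose prior second moment is at most $e^{Cn\log n}$ by Jensen's inequality. Now apply Cauchy–Schwarz.

(b) On this interval $f_H\ge e^{-C\log^2n}$. Expand $e^{-\tau x^2/2}$ to order $N=C'\log^2n$, with $C'$ large. By Carathéodory's theorem, some $H'$ on the same compact set with at most $N+2$ atoms matches the integrals of $\tau^{k+1/2}$ for $k\le N$. Then $|f_{H'}-f_H|\le n^{-2}f_H$ on the interval. It now suffices that the leading stick-breaking fractions and atoms of $G$ lie within $e^{-C\log^2n}$ of those of $H'$. Given $\alpha\in[1,2]$, these are $O(\log^2n)$ independent events, each of probability at least $e^{-C\log^2n}$.

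(c) Let $w$ be the mass beyond the first $N$ sticks. Then $-\alpha\log w$ is $\mathrm{Gamma}(N,1)$, so

$$\Pi(w>n^{-18})\le\Pi(-\alpha\log w<N/2)+\Pi\big(\alpha>N/(36\log n)\big)\le Ce^{-cN/\log n}.$$

If $w\le n^{-18}$, the later components add at most $(w\int\tau\,dG)^{1/2}\le Cn^{-8}$ to $f_G$. The event $K>2N$ assigns at least $N$ observations to them. It therefore contributes at most $\binom nN(Cn^{-3})^N\mathcal L\le n^{-N}\mathcal L$.

(d) A cluster with $l$ members and residual sum of squares $S$ has an $\mathrm{IG}(v_0+l/2,s_0+S/2)$ variance, independently of the other clusters. Multiplied by $l$, this variance has mean

$$S+\frac{ls_0-(v_0-1)S}{v_0-1+l/2}=S+O(T)$$

and variance $O(lT^2)$. ∎

**Lemma 2.** *There is a deterministic set $\mathcal N$ with $\log|\mathcal N|\le C\log^3n$ and the following properties. Each $g\in\mathcal N$ is even, nonincreasing in $|x|$, supported on $[-n^3,n^3]$ and between $n^{-5}$ and $Cn$ there, with $\int g\le1$. For each $G\in\mathcal G(n^2)$, some $g\in\mathcal N$ satisfies $\|g-f_G1_{[-n^3,n^3]}\|_1\le2/n$ and*

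$$f_G(x)+n^{-5}\le(1+1/n)\,g(x')\qquad\text{whenever }|x'|\le n^3,\ |x-x'|\le n^{-8}.\tag{7}$$

*Proof.* Components with $\tau\notin[n^{-10},n^3]$ add at most $2n^{-5}$ to $f_G$. Cover the remaining values by $O(\log n)$ intervals $(2^{j-1},2^j]$. On each, expand the last factor of

$$e^{-\tau x^2/2}=e^{-2^jx^2/2}\,e^{(2^j-\tau)x^2/2}$$

in a power series. This writes the remaining part of $f_G$ as $\sum_{j,k}c_{jk}g_{jk}$, where $g_{jk}$ is the density proportional to $x^{2k}e^{-2^jx^2/2}$ and

$$0\le c_{jk}\le2^{-k}\frac{\Gamma(k+1/2)}{\Gamma(1/2)\,k!}\le2^{-k}.$$

Classify $G$ by the integers $\lfloor n^2c_{jk}\rfloor$ for $k\le2\log_2n$. There are at most $e^{C\log^3n}$ classes. On $[-n^3,n^3]$, the supremum of $f_G+2n^{-5}$ over a class is within $Cn^{-2}\log^2n$ in $L^1$ of each $f_G$ in the class. Let $g$ be this supremum divided by $1+1/n$. Since $f_G\le Cn$ and $|f_G'|\le Cn^2$, all the claims follow. ∎

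Take a grid of mesh $n^{-12}$ in $|\theta|<1$, $|\mu|\le n$. On an overwhelming event, (7) gives $\mathcal L\le e\max_{g\in\mathcal N}\prod_ig(\eta_i')$, where the $\eta_i'$ are the residuals at a neighbouring grid point.

### 7.3 Bounds for the Likelihood

Assumptions 1 and 2 hold throughout this subsection. Fix a small $\xi>0$. We write $X\lesssim Y$ if $|X|\le n^{C\xi}Y$ with overwhelming probability, uniformly in the parameters, where $C$ does not depend on $\xi$. A subscript $i$ on $q$, $J$ or $U$ refers to time $i/n$.

Take $b$ as small as possible. By the Lipschitz condition it then lies in the support of $\int H_t\,dt$, so $f(x)\ge c_{b'}e^{-x^2/(2b')}$ for every $b'<b$. Consequently, for $v\in[a,b]$ and bounded $d$,

$$\text{every derivative of }\phi_v(x+d)\text{ in }(x,v)\text{ is }O\big(f(x)^{1-\xi}\big).\tag{8}$$

With $\|r\|_f^2=\int r^2/f$, it follows that, for bounded $d$,

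$$\Big\|\sum_iq_i-nf\Big\|_f\le C,\qquad \Big\|\tfrac12\{q_i(\cdot+d)+q_i(\cdot-d)\}-q_i\Big\|_f\le Cd^2.\tag{9}$$

For $g\in\mathcal N$ put $h^2=\int(\sqrt g-\sqrt f)^2$. Then

$$\int(\sqrt{g/f}-1)(nf+r)\le-nh^2/2+h\|r\|_f.\tag{10}$$

Use the coordinates $\vartheta=(u,m)$ given by $\lambda=e^un^{-1/2}$ and $\nu=mn^{-3/4}$. Define

$$\Theta_n=\{e^{|u|}\le n^\xi,\ |m|\le n^\xi\},\qquad \Lambda(\vartheta)=\sum_i\log\frac{f(\eta_i)}{f(\epsilon_i)},$$

$$M(\vartheta)=-\tfrac14(Ae^{-u}+Be^u)-\tfrac12Ie^{-2u}m^2 .$$

**Lemma 3.** *On $\Theta_n$, the function $\Lambda-\sqrt n\,M$ and its first and second derivatives are $\lesssim n^{1/4}$. Also*

$$\max_i|\nabla D_i|\lesssim1,\qquad \sum_i(D_i^2+|\nabla D_i|^2)\lesssim\sqrt n,\qquad \sum_i\eta_i^2-n\bar\omega^2\lesssim\sqrt n .$$

*With overwhelming probability, $\max|D_i|\le|\epsilon_0|+1$ and $\max|\eta_i|\le\log n$ on $\Theta_n$.*

*Proof.* Write $D_i=Z_i+d_i$, where $d_i=-\epsilon_0(1-\lambda)^{i-1}$ and

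$$Z_i=\sum_{j\le i}(1-\lambda)^{i-j}x_j-\lambda\sum_{1\le j<i}(1-\lambda)^{i-1-j}\epsilon_j-\frac\nu\lambda\{1-(1-\lambda)^i\}.$$

The $u$-derivatives of $(1-\lambda)^l$ are $O(e^{-\lambda l/2})$. Hence $Z_i$ and its derivatives are sub-Gaussian with scale $\lesssim n^{-1/4}$, while $d_i$ and its derivatives are $O(e^{-\lambda i/2})$. This gives the bounds on $D_i$ and $\max|\eta_i|$. The bound on $\sum\eta_i^2$ follows by applying Burkholder's inequality to $\sum(\epsilon_i^2-E\epsilon_i^2)$ and $\sum\epsilon_iD_i$.

Next, $\Lambda+\sum U_i(D_i)$ is a martingale. The derivatives of $\log f$ grow polynomially, so its increments and their derivatives have all $L^k$ norms $\lesssim n^{-1/4}+e^{-\lambda i/2}$. It is therefore $\lesssim n^{1/4}$, together with its derivatives.

The function $U_i$ is smooth and even, with $U_i(0)=0$ and $U_i''(0)=J_i$. Thus

$$U_i(Z+d)=\tfrac12J_iZ^2+U_i(d)+Zd\,r_1(Z,d)+Z^4r_2(Z),$$

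where $r_1$, $r_2$ and their derivatives are locally bounded, uniformly in $i$. The last two terms sum to $\lesssim n^{1/4}$, as do their derivatives.

In $\sum U_i(d_i)$, replace $U_i$ by $U_0$, then $(1-\lambda)^{i-1}$ by $e^{-\lambda i}$, and then the sum by an integral. The first step costs $C\sum(i/n)e^{-\lambda i}\lesssim1$, and the others cost $O(1)$. The same holds for the differentiated summands. The result is

$$\lambda^{-1}\int_0^\infty U_0(\epsilon_0e^{-y})\,dy=\frac{Q(\epsilon_0)}{4\lambda}.$$

For the quadratic term, let $\bar J_j=\sum_{i=j}^nJ_i(1-\lambda)^{2(i-j)}$. Since $J$ has bounded variation,

$$\sum_j\big|\partial_u^k(2\lambda\bar J_j-J_j)\big|\le C(\lambda^{-1}+n\lambda),\qquad k\le2.\tag{11}$$

Exchanging the order of summation gives

$$E\,\tfrac12\sum_iJ_iZ_i^2=\frac1{4\lambda}\int_0^1J\sigma^2dt+\frac{n\lambda}4B+\frac{n\nu^2}{2\lambda^2}I+\text{error}.\tag{12}$$

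The error and its derivatives are $\lesssim1$, and are $O(1)$ at a fixed $\vartheta$. The main terms in (12), together with $Q(\epsilon_0)/(4\lambda)$, add up to $-\sqrt n\,M$.

Finally, in standardized variables the matrix defining $Z-EZ$ has operator norm $\lesssim1$ and Frobenius norm $\lesssim n^{1/4}$. The vector $EZ$ has length $\lesssim n^{1/4}$, and the derivatives obey the same bounds. By Hanson–Wright and a sub-Gaussian bound for the linear term, $\sum J_iZ_i^2$ and its derivatives are within $\lesssim n^{1/4}$ of their means. ∎

**Lemma 4.** *With overwhelming probability, for all $|\theta|<1$ and $|\mu|\le n$,*

$$\log\mathcal L\le\sum_i\log f(\epsilon_i)+C\log^3n-c\sum_i\min(D_i^2,1),$$

*and the last sum is at least $n^{1/2+\xi/4}$ outside $\Theta_n$.*

*Proof.* Put $\beta=a/(2b)$ and $w_i=q_if^{-\beta}$. For $g\in\mathcal N$ define

$$F_i(d)=E\{g(\epsilon_i+d)/f(\epsilon_i)\}^\beta=\int g^\beta(x+d)\,w_i(x)\,dx .$$

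The function $w_i$ is even and bounded below on $[0,3]$. For $x>0$,

$$-w_i'(x)/w_i(x)\ge x(1/b-\beta/a)=x/(2b).$$

Write $g^\beta$ as a positive mixture of indicators of intervals $[-r,r]$. Such an indicator contributes

$$\int_0^{|d|}\{w_i(r-y)-w_i(r+y)\}\,dy$$

to $F_i(0)-F_i(d)$. This is always nonnegative, and is at least $c\min(d^2,1)$ for $r\in[1,2]$. Hence

$$F_i(d)\le F_i(0)-c\,\{g^\beta(1)-g^\beta(2)\}\min(d^2,1).$$

From $y^\beta\le1+2\beta(\sqrt y-1)$, (9) and (10), we also have $\sum\{F_i(0)-1\}\le C-\beta nh^2$.

If $h$ is below a small constant, then $g^\beta(1)-g^\beta(2)\ge c$. Indeed $g$ is monotone, and its averages over $[1,5/4]$ and $[7/4,2]$ are close to those of $f$. Otherwise $\beta nh^2\ge cn$. In both cases

$$\sum_i\{F_i(D_i)-1\}\le C-c\sum_i\min(D_i^2,1).$$

The product $\prod_i\{g(\eta_i)/f(\epsilon_i)\}^\beta/F_i(D_i)$ has mean one. Markov's inequality and a union bound over $\mathcal N$ and the grid prove the first claim.

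For the second claim, use (6) with

$$k=\max\big\{1,\lfloor\min(1/(2\lambda),n^{3/5})\rfloor\big\},\qquad \varsigma^2=k(n^{-1}+\lambda^2).$$

Then $(1-\lambda)^l\ge1/2$ for $l<k$. So $EY_i^2$ is of exact order $\varsigma^2$, and $|\bar\nu|\ge k|\nu|/2$. The matrix defining $Y$ has operator norm $O(\varsigma\sqrt k)$ and Frobenius norm $O(\varsigma\sqrt n)$. With overwhelming probability, therefore,

$$\sum Y_i^2\ge cn\varsigma^2,\qquad \Big|\sum Y_i\Big|\le n^{9/10}\varsigma,\qquad \max|Y_i|\le\varsigma\log n .$$

With $y=\varsigma^2+\bar\nu^2$, this gives

$$4\sum_i\min(D_i^2,1)\ge\sum_{i>k}\min\{(Y_i-\bar\nu)^2,1\}\ge\frac{cny}{1+2y\log^2n}.$$

Suppose that $\sum\min(D_i^2,1)<n^{1/2+\xi/4}$. Then $y\le Cn^{-1/2+\xi/4}$. Since $k\le ny$, the cap $n^{3/5}$ is not active, so $k\ge1/(4\lambda)$. It follows that $e^{|u|}\le Cn^{\xi/4}$ and $|m|\le Cn^{3\xi/8}$. Thus $\vartheta\in\Theta_n$. ∎

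**Lemma 5.** *There is an $L=n^{C\xi}$ such that the following hold with overwhelming probability, for all $\vartheta\in\Theta_n$ and with $\mathcal H=\{G\in\mathcal G(L):\|f_G-f\|_1\le Ln^{-1/2}\}$.*

*(a) $\Pi_n(G\in\mathcal G(n^2)\setminus\mathcal H\mid\vartheta)\le e^{-cL}$.*

*(b) For every $G\in\mathcal H$, $\big|\nabla\sum_i\log(f_G/f)(\eta_i)\big|\le n^{1/8}$.*

*Proof.* (a) The function $\sqrt{g/f}$ is even. In computing its conditional mean we may therefore replace the density $q_i(\cdot-D_i)$ of $\eta_i$ by its symmetrization. By (9) and (10),

$$\sum_i\big\{E_{i-1}\sqrt{g/f}\,(\eta_i)-1\big\}\le-\frac{nh^2}4+\frac Cn\Big(1+\sum_iD_i^2\Big)^2 .$$

The last term is $\lesssim1$. Lemma 2 gives $\|f_G-f\|_1\le4h+4/n$ for the $g$ associated with $G$. The martingale and union bound argument of Lemma 4 now yields

$$\sum_i\log(f_G/f)(\eta_i)\le n^{C'\xi}-cn\|f_G-f\|_1^2,\qquad G\in\mathcal G(n^2).$$

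By Lemma 1(b), the prior integral of $\prod(f_G/f)(\eta_i)$ is at least $e^{-C\log^4n}$. Take $L=n^{(C'+1)\xi}$ and use Lemma 1(a).

(b) Let $\psi_G=-f_G'/f_G$. For $G\in\mathcal H$, unimodality gives $f_G(0)\ge c$. The conditional moments of $\tau$ given $x$ under $f_G$ are largest at $x=0$, so the $k$th is at most $CL^{k+1/2}$. The derivatives of $\psi_G$ are polynomials in $x$ and these moments. Those of orders $0,\dots,10$ are therefore $\lesssim1$ on $[-\log n,\log n]$.

The Fourier transform of $f_G$ satisfies

$$\int e^{-y^2/(2\tau)}dG\le e^{L-\sqrt{2\gamma}\,|y|},$$

and it differs from that of $f$ by at most $Ln^{-1/2}$. Inversion, with the integral split at $|y|=CL$, gives $\|f_G-f\|_\infty+\|f_G'-f'\|_\infty\lesssim n^{-1/2}$.

Let $r_G$ equal $\psi_G-\psi$ on $[-\log n,\log n]$ and zero elsewhere. The identity

$$f\cdot(\psi_G-\psi)=\psi_G(f-f_G)+f'-f_G'$$

gives $|r_G|\lesssim\min(1,n^{-1/2}/f)$. Hence $\int(|r_G|+r_G^2)f^{1-\xi}\lesssim n^{-1/2}$. As $r_G$ is odd, (8) implies

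$$E_{i-1}r_G(\eta_i)\lesssim n^{-1/2}|D_i|,\qquad E_{i-1}r_G(\eta_i)^2\lesssim n^{-1/2}.$$

The gradient in (b) is $-\sum r_G(\eta_i)\nabla D_i$. By Lemma 3, its compensator, its increments and its predictable variation are all $\lesssim1$. The functions $r_G$ have a uniform $1/n$-net of log-cardinality $\lesssim n^{1/10}$, and passing to the net costs $\lesssim1$. Apply Freedman's inequality, stopping when a predictable bound first fails. The gradient is then $\lesssim n^{1/10}$ uniformly over $\mathcal H$, which proves (b) for small $\xi$. ∎

### 7.4 Proof of Theorem 1

The set $\{|u|,|m|\le1\}$ has prior mass at least $n^{-C}$. Lemmas 1(b) and 3 therefore give

$$\mathcal Z\ge e^{-C\sqrt n}\prod_if(\epsilon_i).$$

Combine this with Lemma 4, Lemma 5(a), Lemma 1(a), and Lemma 1(c) with $N=\lceil n^{2/3}\rceil$. Outside a set of posterior probability $e^{-n^c}$,

$$\vartheta\in\Theta_n,\qquad G\in\mathcal H,\qquad K\le3n^{2/3}.$$

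By Lemma 1(a) and (d), the posterior second moment of $V$ is at most $n^C$. So sets of this probability have a negligible effect on $\hat V$. On the remaining set, Lemmas 1(d) and 3 give, in posterior mean square,

$$V=\bar\omega^2e^{2u}+O(n^{-1/3+C\xi}).\tag{13}$$

The function $M$ is maximized at $\vartheta_*=(u_*,0)$, where $e^{2u_*}=A/B$. Its Hessian there is $-\Gamma$, with

$$\Gamma=\mathrm{diag}\big(\sqrt{AB}/2,\ IB/A\big).$$

Also $M(\vartheta)-M(\vartheta_*)\le-cn^{-2\xi}|\vartheta-\vartheta_*|^2$ on $\Theta_n$.

By Lemma 5(b), for every $G\in\mathcal H$ the conditional posterior density of $\vartheta$ on $\Theta_n$ is proportional to

$$(1+o(1))\,e^u\exp\{\Lambda(\vartheta)-\Lambda(\vartheta_*)+O(n^{1/8}|\vartheta-\vartheta_*|)\}.$$

Outside the ball $|\vartheta-\vartheta_*|\le n^{-1/5}$, the gradient bound in Lemma 3 makes the exponent less than $-cn^{1/10-2\xi}$. Inside the ball the $O(\cdot)$ term tends to zero, and

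$$\nabla^2\Lambda=-\sqrt n\,\{\Gamma+O(n^{-1/5})\}.$$

Since $\nabla\Lambda(\vartheta_*)\lesssim n^{1/4}$, the maximizer $\hat\vartheta=(\hat u,\hat m)$ of $\Lambda$ in the ball satisfies

$$n^{1/4}(\hat\vartheta-\vartheta_*)=\Gamma^{-1}n^{-1/4}\nabla\Lambda(\vartheta_*)+o(1)\lesssim1.\tag{14}$$

Taylor expansion at $\hat\vartheta$ and dominated convergence show that the posterior of $n^{1/4}(\vartheta-\hat\vartheta)$ converges to $N(0,\Gamma^{-1})$, with moments, uniformly in $G\in\mathcal H$. By (13), the posterior of $n^{1/4}(V-\bar\omega^2e^{2\hat u})$ converges to $N(0,4V_*^2/\Gamma_{11})=N(0,\Omega)$, and

$$\hat V=\bar\omega^2e^{2\hat u}+o_P(n^{-1/4}).\tag{15}$$

As $\xi$ is arbitrarily small, the theorem follows. ∎

### 7.5 Proof of Theorem 2

By (14) and (15), we need the limit law of $n^{-1/4}\partial_u\Lambda(\vartheta_*)$. At $\vartheta_*$ and with $\epsilon_0=0$, both $D_i$ and $\dot D_i=\partial_uD_i$ are centred and have all $L^k$ norms $O(n^{-1/4})$.

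The terms $\{\psi(\epsilon_i+D_i)-\psi(\epsilon_i)-J_iD_i\}\dot D_i$ have $L^2$ norm $O(n^{-1/2})$. Their conditional means $\{U_i'(D_i)-J_iD_i\}\dot D_i$ have $L^1$ norm $O(n^{-1})$. Hence

$$\partial_u\Lambda(\vartheta_*)=\partial_u\Big[-\sum_i\psi(\epsilon_i)D_i-\tfrac12\sum_iJ_iD_i^2\Big]+O_P(1).$$

Expand the bracket in the independent vectors $(x_j,\epsilon_j)$. After differentiation, the terms involving one index have total variance $O(1)$. Their total mean is $\sqrt n\,\partial_uM(\vartheta_*)+O(1)=O(1)$, by (12).

With $\lambda'=\lambda/(1-\lambda)$, the term involving the indices $k<j$ is

$$-(1-\lambda)^{j-k}(x_k-\lambda'\epsilon_k)\big\{\psi(\epsilon_j)+\bar J_jx_j-\lambda'(\bar J_j-J_j)\epsilon_j\big\}.$$

Replace it by

$$-e^{-\lambda(j-k)}(x_k-\lambda\epsilon_k)\big\{\chi_j+J_jx_j/(2\lambda)\big\},\qquad \chi_j=\chi_{j/n}(\epsilon_j).$$

By (11), the $u$-derivative changes in $L^2$ by at most $e_j\lambda e^{-\lambda(j-k)/2}$, where the $e_j$ are bounded and $\sum e_j=O(\sqrt n)$. Different pairs are uncorrelated, so the total change has variance $O(\lambda\sum e_j^2)=O(1)$.

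Now differentiate, writing $y=\lambda(j-k)$ and $X_j=x_j/\lambda$:

$$\partial_u\Lambda(\vartheta_*)=\lambda\sum_{k<j}e^{-y}\Big[\chi_j\{yX_k+(1-y)\epsilon_k\}+\tfrac12J_jX_j\{(1+y)X_k-y\epsilon_k\}\Big]+O_P(1).$$

The sum is a martingale in $j$ whose increments have $L^4$ norm $O(n^{-1/4})$. Its predictable variation is a quadratic form of the kind treated in Lemma 3, and is within $O_P(n^{1/4})$ of its mean. At continuity points, $X_j$ has limiting variance $s^2(t)$. Moreover,

$$\int_0^\infty y^2e^{-2y}dy=\int_0^\infty(1-y)^2e^{-2y}dy=\tfrac14,\qquad \int_0^\infty(1+y)^2e^{-2y}dy=\tfrac54 .$$

So the predictable variation divided by $\sqrt n$ converges in probability to

$$e^{u_*}\int_0^1\Big[\tfrac14(s^2+\omega^2)\int\chi_t^2q_t\,dx+\tfrac1{16}J^2s^2(5s^2+\omega^2)\Big]dt=R\,\Gamma_{11},$$

where we used $\Gamma_{11}=Be^{u_*}/2$. The fourth moments of the normalized increments sum to $O(1/n)$, which gives the Lindeberg condition. The martingale central limit theorem (Hall & Heyde 1980, Corollary 3.1) and (14) give $n^{1/4}(\hat u-u_*)\overset d\to N(0,R/\Gamma_{11})$. The first claim follows from (15).

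To bound $R$, put

$$k_1=J\omega^2,\qquad k_2=Js^2,\qquad k_3=2\int x\chi_tq_t\,dx=2\int x\psi q_t\,dx-k_1 .$$

Their integrals over the day are $B$, $B$ and $2-B$. By Cauchy–Schwarz, $4\omega^2\int\chi_t^2q_t\,dx\ge k_3^2$. The integrand in (4) is therefore at least

$$k_3^2+k_2\Big(\frac{k_3^2}{k_1}+k_1\Big)+5k_2^2\ \ge\ (k_2+k_3)^2+4k_2^2 .$$

Jensen's inequality gives $R\ge(1+B^2)/(2B)\ge1$.

If $R=1$, equality holds in Cauchy–Schwarz for almost every $t$, so $\psi$ is linear. Then $f$ is normal and all the $H_t$ are the same point mass. Equality in Jensen's inequality makes $k_2$ constant, and hence $\sigma$ constant. The converse follows by substitution in (4). ∎

### 7.6 Proofs of the Corollaries

*Corollary 1.* For normal $q_t$, integration by parts gives $\omega^2(t)J(t)=\int x\psi q_t\,dx$. Hence $B=\int x\psi f\,dx=1$, which proves the formula for $V_*$. In (i), $V_*=\kappa c_0+c_1\bar\omega^2$ and $IV=c_0+c_1\bar\omega^2$.

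For (ii), let $\omega^2=1$ on a fraction $w$ of the day and $\omega^2=a<1$ on the rest. By (3), after substituting $x=\sqrt a\,y$,

$$0\le\mathcal J(1)-1\le\int\frac{x^2}a\,\frac{\phi_a\phi_1}f\,dx\le\int y^2\min\Big\{\frac{\phi_1(y)}w,\frac{\sqrt a}{1-w}\Big\}dy .$$

The right side tends to zero as $a\to0$. Since $B=1$, it follows that $a\mathcal J(a)\to1$, and so $\kappa\to\infty$. If instead almost all of $IV$ accrues in the noisy regime, $V_*/IV$ is close to $\bar\omega^2\mathcal J(1)$. This tends to $w$, which is arbitrary. ∎

*Corollary 2.* By Theorem 1, the endpoints of the interval are $\hat V\pm z\sqrt\Omega\,n^{-1/4}+o_P(n^{-1/4})$. Theorem 2 then gives the coverage. For i.i.d. noise,

$$J=I,\qquad A=I\cdot IV,\qquad B=\kappa,\qquad \int\chi_t^2f\,dx=I^2\omega^2/4 .$$

Substitution gives (5). ∎

### 7.7 Proof of Theorem 3

Multiply all prices by $\sqrt n$ and keep the same notation. Now $\epsilon_i\sim N(0,\omega^2)$, the variances of the $x_i$ are bounded above and below, $\nu=\mu-\mu_0/\sqrt n$, and $V=\lambda^2n^{-1}\sum\delta_i^2$. Lemmas 1 and 2 still apply.

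*Step 1: reduction to a compact set.* Each $g\in\mathcal N$ has $\int g\le1$ and $g(x)\le1/(2|x|)$, so $E_{i-1}g(\eta_i)\le C/(1+|D_i|)$. The argument of Lemma 4 gives, on the grid,

$$\max_g\sum_i\log g(\eta_i)\le Cn-\sum_i\log(1+|D_i|).$$

Fix $T>0$ and use (6). If $k$ is a large constant and $|1-\lambda|\ge1-1/(2k)$, then $Y_i$ is normal with variance at least $ck$. Hence $P(|Y_i-\bar\nu|\le2T)\le1/3$. The same bound holds with $k=1$ when $|\nu|$ is large.

The $Y_i$ are $k$-dependent, so Hoeffding's inequality applies along residue classes. In both cases, with overwhelming probability, $|Y_i-\bar\nu|>2T$ for at least $n/2$ indices. Then at least $n/4$ of the $|D_i|$ exceed $T$. Thus, for any $C_1$, we have $\log\mathcal L\le-C_1n$ for $|\mu|\le n$ outside some compact rectangle $\mathcal C$ of values $(\lambda,\nu)\in(0,2)\times\mathbb R$.

*Step 2: the likelihood on $\mathcal C$.* The residuals are normal. Their variances $v_i$ lie in a compact subset of $(0,\infty)$, and their means approach $-\nu/\lambda$ geometrically. Let $f_{\lambda,n}=n^{-1}\sum\phi_{v_i}$, and let $\mathcal E_n(\lambda,\nu)$ be the entropy of

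$$\tfrac12\{f_{\lambda,n}(\cdot+\nu/\lambda)+f_{\lambda,n}(\cdot-\nu/\lambda)\}.$$

By concavity of entropy, $\mathcal E_n(\lambda,\nu)\ge\mathcal E_n(\lambda,0)$.

Truncate the moving average defining $\eta_i$ at lag $\log^2n$. The error is below $n^{-10}$ with overwhelming probability, and is absorbed by (7). The truncated residuals $\eta_i'$ are $O(\log^2n)$-dependent, and $\log\max(g,n^{-5})$ is $O(\log n)$. Hoeffding's inequality and a union bound show that $\sum\log\max(g(\eta_i'),n^{-5})$ is within $n^{3/4}$ of its mean, for all $g\in\mathcal N$ and all grid points. As $g$ is even and $\int g\le1$, Gibbs' inequality bounds that mean by $-n\mathcal E_n+O(\log n)$. Hence

$$\log\mathcal L\le-n\mathcal E_n(\lambda,\nu)+2n^{3/4}\qquad\text{on }\mathcal C .$$

At a minimizer $(\lambda_n,0)$ of $\mathcal E_n$ on $\mathcal C$, the sum $\sum\log f_{\lambda_n,n}(\eta_i)$ has mean $-n\min\mathcal E_n$. Its variance is $O(n)$, by the Gaussian Poincaré inequality. Apply Lemma 1(b) on a neighbourhood of radius $n^{-3}$. With probability tending to one,

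$$\log\mathcal Z\ge-n\min_{\mathcal C}\mathcal E_n-2n^{3/4}.$$

Uniformly on $\mathcal C$, $\mathcal E_n$ converges to the function $\mathcal E$ built in the same way from

$$f_\lambda=\int_0^1\phi_{v(t,\lambda)}\,dt,\qquad v(t,\lambda)=\frac{\sigma^2(t)+2\lambda\omega^2}{\lambda(2-\lambda)}.$$

Strict concavity gives $\mathcal E(\lambda,\nu)>\mathcal E(\lambda,0)$ for $\nu\ne0$. Also $\mathcal E(\lambda,0)\to\infty$ as $\lambda\to0$ or $2$, so its minimizers form a compact set $\mathcal M\subset(0,2)$. Choose $C_1>\min\mathcal E+1$, and enlarge $\mathcal C$ to contain $\mathcal M\times\{0\}$ in its interior.

The posterior mass outside any neighbourhood of $\mathcal M\times\{0\}$ is then exponentially small. Lemma 1(c) with $N=\lceil n^{4/5}\rceil$ gives $K\le3n^{4/5}$ outside a set of posterior probability $e^{-n^c}$. As in Section 7.4, these sets do not affect $\hat V$. By Hanson–Wright, $n^{-1}\sum\eta_i^2\to\int_0^1v(t,\lambda)\,dt+\nu^2/\lambda^2$ uniformly on $\mathcal C$. Lemma 1(d) now shows that the posterior mean of $|V-V(\lambda)|$ tends to zero in probability, where

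$$V(\lambda)=\lambda^2\int_0^1v(t,\lambda)\,dt=\frac{\lambda\,IV+2\lambda^2\omega^2}{2-\lambda}.$$

*Step 3: the sign of the bias.* Let $\mathcal J_\lambda$ be the function (3) for the density $f_\lambda$, and put $w(t)=\mathcal J_\lambda(v(t,\lambda))$. Since $\partial_v\phi_v=\phi_v''/2$,

$$\partial_\lambda\mathcal E(\lambda,0)=\frac12\int_0^1w\,\partial_\lambda v\,dt=\frac1{\lambda^2(2-\lambda)^2}\int_0^1w(t)\{\lambda^2\omega^2-(1-\lambda)\sigma^2(t)\}\,dt .$$

Every $\lambda\in\mathcal M$ therefore satisfies

$$\lambda^2\omega^2=(1-\lambda)\tilde V,\qquad \tilde V=\frac{\int_0^1w\sigma^2dt}{\int_0^1w\,dt},$$

and in particular $\lambda<1$. Because $\sigma$ is not constant, $f_\lambda$ is not normal. So $w(t)$ is a strictly decreasing function of $\sigma^2(t)$, and $\tilde V<IV$. Consequently

$$V(\lambda)=\frac{\lambda\,IV+2(1-\lambda)\tilde V}{2-\lambda}<IV\qquad\text{for all }\lambda\in\mathcal M .$$

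Compactness of $\mathcal M$ makes the gap uniform, and both claims follow. ∎
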